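# The First Ridge Is Stablest: Optimal Symmetry Breaking without Shared Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that leaves a symmetric saddle must pick a direction, and two learners trained apart are compatible only if they pick the same one. Ridge Rider (RR) makes this choice by ranking the eigenvectors of the Hessian. We ask whether any rule does better when the learners see noisy copies of the loss and share no coordinates. For isotropic Gaussian losses on $\mathbb R^n$ with a sign symmetry, we show that the first ridge is asymptotically optimal. At correlation $\rho$, the best expected squared overlap, over all rules and with unlimited computation, is
$$(1+o(1))\,\frac{1+\rho}{n(1-\rho)^3},$$
and the first ridge attains it. Up to a constant factor, the same holds uniformly down to the noise level $1-\rho\approx n^{-1/3}$, below which coordination succeeds. For more general finite symmetry groups, the center of the group decides whether ridges remain optimal. The main tool is a Haagerup inequality for equivariant polynomials of Gaussian tensors that holds in every dimension and at every degree.

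## 1 Introduction

Two runs of the same optimizer often reach different solutions of equal quality. This matters when the solutions must work together. In zero-shot coordination, agents agree on a learning rule, train separately, and are then scored as a team [13, 24].

Parker-Holder et al. [17] proposed a rule that needs no description of the problem's symmetries. Their Ridge Rider starts at a maximally invariant saddle, follows eigenvectors of the Hessian (*ridges*), and names each ridge by the rank of its eigenvalue. These names do not depend on coordinates, so agents with exact Hessians can use them to meet. The authors identify noise as an obstacle to scaling the method.

The obstacle is real. In a large random Hessian, noise of order $n^{-1/3}$ already destroys the extreme eigenvector [6, 9]. One might blame this on the use of eigenvectors. An agent could instead use higher derivatives, average many runs, or search the whole landscape for a robust landmark.

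Our main contribution is to show that, for random losses with a sign symmetry, none of this helps to leading order. **The first ridge is asymptotically the most reproducible direction that any rule can extract from the loss.** Earlier noise-sensitivity results in this setting treat one object at a time, such as an eigenvector or a ground state. Ours covers all measurable rules and has the sharp constant.

Section 2 defines the game. Section 3 states the results and explains the argument. Section 4 gives consequences for sample complexity, gradient methods and spin glasses. Related work and proofs are in the Appendix.

## 2 Background

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $|\cdot|_{\rm op}$ and $|\cdot|_*$ for the operator and nuclear norms. For random $F$, let $\|F\|=(\mathbb E|F|^2)^{1/2}$. The constants $c,C>0$ are absolute unless they carry subscripts.

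**Symmetric losses.** Fix an even $p$ and coefficients $\gamma_q$ with $\gamma_2>0$. The loss is
$$\mathcal L(\theta)=\sum_{q=2,4,\dots,p}\gamma_q\langle T^{(q)},\theta^{\otimes q}\rangle,\qquad\theta\in\mathbb R^n,\tag{1}$$
where all entries of the tensors $T=(T^{(q)})_q$ are independent standard Gaussians. Its symmetry is $\theta\mapsto-\theta$, and the maximally invariant saddle is the origin. The *first ridge* is the eigenvector of $\mathcal H=\nabla^2\mathcal L(0)$ with the lowest eigenvalue. Adding a known confining function of $|\theta|^2$ changes nothing in the game below.

**Zero-shot coordination.** Let $\mathcal L_1,\mathcal L_2$ be copies of (1) whose tensors $T_1,T_2$ are jointly Gaussian with entrywise correlation $\rho\in[0,1)$. Let $g_1,g_2$ be independent uniform elements of $O(n)$. Agent $i$ receives the whole function $\mathcal L_i\circ g_i$ and returns a unit vector $y_i$. In the original coordinates this vector is $x_i=g_iy_i$.

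The payoff is $\langle x_1,x_2\rangle^2$, so the agents only need to agree up to the symmetry. Their rules may be different and randomized, and may use a shared random seed. Let $V_n(\rho)$ be the supremum of the expected payoff over all measurable rules. Let $V_n^{\rm RR}(\rho)$ be the expected payoff when both agents return their first ridge.

**Equivariance.** A tensor-valued function is *equivariant* if $F(gT)=gF(T)$ for all $g\in O(n)$, where $g$ acts on every index. For matrices this means $F(gT)=gF(T)g^\top$. A *selection* is an equivariant function whose values are positive semidefinite matrices of trace one.

We write $F_k$ for the Hermite component of $F$ of degree $k$, and $F_{\le K}=\sum_{k\le K}F_k$. The *stability* of a selection $P$ is
$$S_\rho(P)=\mathbb E\langle P(T_1),P(T_2)\rangle=\sum_{k\ge0}\rho^k\|P_k\|^2=(1-\rho)\sum_{K\ge0}\rho^K\|P_{\le K}\|^2.\tag{2}$$

## 3 Method

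**Theorem 1 (The first ridge is stablest).**

(a) *For all $n$ and $\rho$,*
$$c\min\Big\{1,\frac1{n(1-\rho)^3}\Big\}\le V_n^{\rm RR}(\rho)\le V_n(\rho)\le\min\Big\{1,\frac{Cp^3}{n(1-\rho)^3}\Big\}.$$

(b) *For fixed $p$ and $\rho$,*
$$\lim_{n\to\infty}nV_n(\rho)=\lim_{n\to\infty}nV_n^{\rm RR}(\rho)=\frac{1+\rho}{(1-\rho)^3}.$$

(c) *If $n\to\infty$ and $n(1-\rho)^3\to0$, then $V_n^{\rm RR}(\rho)\to1$.*

Thus RR coordinates when $1-\rho\ll n^{-1/3}$, and every rule fails when $1-\rho\gg n^{-1/3}$. The limit in (b) does not depend on the $\gamma_q$. Knowing every higher derivative of the loss does not even improve the constant.

**From rules to selections.** Condition on the shared seed and set $P^{(i)}(T)=\mathbb E[x_ix_i^\top\mid T_i=T]$. Since $g_i$ is uniform, $P^{(i)}$ is a selection. The expected payoff is $\sum_k\rho^k\,\mathbb E\langle P^{(1)}_k,P^{(2)}_k\rangle$. By Cauchy–Schwarz,
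$$V_n(\rho)\le\sup_PS_\rho(P).\tag{3}$$
It remains to show that selections have little mass at low degree.

**A Haagerup inequality in finite dimension.** More generally, let $T=(T^{(\alpha)})_\alpha$ be any finite list of independent standard Gaussian tensors on $\mathbb R^n$, of even orders $p_\alpha\ge2$. Give each entry of $T^{(\alpha)}$ the *weight* $p_\alpha$, and let weights add in monomials. Let $\Pi_D$ be the orthogonal projection onto polynomials of weight at most $D$.

**Theorem 2.** *For all $n\ge1$ and $D\ge0$, every equivariant matrix-valued function $Z$ with $\mathbb E|Z|_*^2<\infty$ satisfies*
$$\|\Pi_DZ\|^2\le\frac{C(D+2)^3}{n}\,\mathbb E|Z|_*^2.\tag{4}$$
*Dually, every equivariant matrix polynomial $M$ of weight at most $D$ satisfies*
$$\mathbb E|M|_{\rm op}^2\le\frac{C(D+2)^3}{n}\,\mathbb E|M|^2.\tag{5}$$
*The constant does not depend on the number of tensors or on their orders.*

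So an equivariant polynomial of weight $o(n^{1/3})$ cannot put a constant share of its mass on one direction. The order $D^3/n$ is sharp for $D\le n^{1/3}$, by Appendix B.5.

A polynomial of degree $K$ in the tensors of (1) has weight at most $pK$. Hence every selection satisfies
$$\|P_{\le K}\|^2\le C(pK+2)^3/n.\tag{6}$$
Since $\sum_K(K+1)^3\rho^K\le6(1-\rho)^{-4}$, equations (2), (3) and (6) give the upper bound in Theorem 1(a).

The proof of Theorem 2 uses a ladder. Differentiating the equivariance relation shows that a certain divergence operator nearly preserves norms. This operator also nearly commutes with multiplication by a slowly varying matrix. It lowers weight, so about $D/2$ applications reduce a polynomial to zero. The product of the two matrices is therefore no larger than the accumulated errors, each of order $\sqrt{D/n}$. Evenness ensures that the divergence always has an index to act on.

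Theorem 2 is proved in Appendices B.1–B.3, and the rest of Theorem 1 in B.4–B.5.

**Other symmetry groups.** Let $\Phi$ be a finite group whose complex irreducible representations can all be realized over $\mathbb R$, on spaces $E_\sigma$. Symmetric groups and signed permutation groups are examples. Take the parameter space $\Theta=\bigoplus_\sigma E_\sigma\otimes\mathbb R^n$. Let the loss be the $\Phi$-average of a Gaussian polynomial on $\Theta$ as in (1), now with $\gamma_q>0$ for every $q=2,3,\dots,p$.

Each agent's coordinates are scrambled by an independent rotation of each copy of $\mathbb R^n$. The Hessian at the origin is $\bigoplus_\sigma I\otimes\mathcal H_\sigma$, so a group of repeated eigenvalues corresponds to a subspace $E_\sigma\otimes x$. Let $V_n^\sigma(\rho)$ be the value of the game in which the agents must agree on a line $x$ in sector $\sigma$. Each $\mathcal H_\sigma$ is a multiple of a matrix from the Gaussian orthogonal ensemble (GOE), so its first ridge earns $V_n^{\rm RR}(\rho)$.

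**Theorem 3.** *If the center of $\Phi$ acts nontrivially on $E_\sigma$, then*
$$V_n^\sigma(\rho)\le\frac{Cp^3}{n(1-\rho)^3}.$$
*If it acts trivially and $p\ge p_0(\Phi)$, then $\liminf_nV_n^\sigma(\rho)\ge\rho^2$.*

For large enough $p$, ridges are therefore optimal up to a constant exactly in the sectors on which the center acts nontrivially. Swapping two equivalent parameter sets is such a case. For permutations of three or more sets the center is trivial, and higher derivatives beat the first ridge by a factor of order $n$. The proof is in Appendix B.6.

## 4 Applications

**Sample complexity.** Suppose each agent observes $m$ samples of a common loss (1), each corrupted by an independent copy of (1). The sample mean is a sufficient statistic, and the two means have correlation $m/(m+1)$. By Theorem 1, RR reaches payoff $1-o(1)$ when $m\gg n^{1/3}$. Every rule has payoff $o(1)$ when $m\ll n^{1/3}$.

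**Gradient methods and search.** The upper bounds apply to the normalized output of SGD, Newton's method, exact global minimization, and RR with any fingerprint and any stopping rule. They also apply when an agent chooses among such outputs by simulating cross-play on its own data.

**Spin glasses.** On the unit sphere, $\sqrt n\,\mathcal L$ is the Hamiltonian of the spherical mixed even $p$-spin model without external field. Here we allow $\gamma_2=0$. Sampling from its Gibbs measure is one of our rules, so disorder chaos holds at every temperature once $1-\rho\gg n^{-1/3}$.

Let $F_\beta=\beta^{-1}\log\int e^{-\beta\sqrt n\mathcal L}$, with the uniform probability measure on the sphere, and let $F_\infty=\max(-\sqrt n\mathcal L)$.

**Corollary 4.** *For every $n$ and every $\beta\in(0,\infty]$,*
$$\operatorname{Var}F_\beta\le Cn^{2/3}\sum_qq\gamma_q^2.$$

Chen and Sen [10] proved $\operatorname{Var}F_\infty=o(n)$ for these models and asked for a tight bound. The exponent $2/3$ is the best one valid for the whole class, because the quadratic model attains it [1]. Individual mixtures can fluctuate less. The proof, in Appendix B.7, does not use the Parisi formula.

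## 5 Discussion

For random losses with a sign symmetry, the fragility of the first ridge is shared by every rule that lacks common coordinates. Theorem 3 shows which other symmetries have this effect.

The results have three limits. First, they concern isotropic Gaussian losses. A loss whose Hessian has an isolated eigenvalue is easier. Second, the payoff measures agreement and not solution quality. For $p=2$ with a quartic confining term, the first ridge leads straight to the global minima, but for larger $p$ we do not analyze the rest of the ride. Third, the agents' coordinates differ by a rotation. Agents whose coordinates differ only by a permutation have more information, and our upper bounds do not apply to them.

## Broader Impact

This work is theoretical. It identifies settings in which agreement between separately trained systems requires more data or shared conventions, because additional computation cannot provide it.

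## References

[1] J. Baik and J. O. Lee. Fluctuations of the free energy of the spherical Sherrington–Kirkpatrick model. *J. Stat. Phys.*, 2016.

[2] P. Biane and R. Speicher. Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. *Probab. Theory Related Fields*, 1998.

[3] A. Bogdanov and E. Mossel. On extracting common random bits from correlated sources. *IEEE Trans. Inform. Theory*, 2011.

[4] C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 1985.

[5] M. Bożejko. Ultracontractivity and strong Sobolev inequality for $q$-Ornstein–Uhlenbeck semigroup. *Infin. Dimens. Anal. Quantum Probab. Relat. Top.*, 1999.

[6] C. Bordenave, G. Lugosi and N. Zhivotovskiy. Noise sensitivity of the top eigenvector of a Wigner matrix. arXiv:1903.04869.

[7] J. Bun, J.-P. Bouchaud and M. Potters. Overlaps between eigenvectors of correlated random matrices. *Phys. Rev. E*, 2018.

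[8] N. Dym, H. Lawrence and J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

[9] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[10] W.-K. Chen and A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. arXiv:1512.08492.

[11] R. Eldan. A simple approach to chaos for $p$-spin models. arXiv:2004.14885.

[12] U. Haagerup. An example of a non nuclear $C^*$-algebra, which has the metric approximation property. *Invent. Math.*, 1979.

[13] H. Hu, A. Lerer, A. Peysakhovich and J. Foerster. "Other-Play" for zero-shot coordination. *ICML*, 2020.

[14] D. Kunisky, C. Moore and A. Wein. Tensor cumulants for statistical inference on invariant distributions. *FOCS*, 2024.

[15] E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 2010.

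[16] M. Nazarov. Young's orthogonal form for Brauer's centralizer algebra. *J. Algebra*, 1996.

[17] J. Parker-Holder, L. Metz, C. Resnick, H. Hu, A. Lerer, A. Letcher, A. Peysakhovich, A. Pacchiano and J. Foerster. Ridge Rider: finding diverse solutions by following eigenvectors of the Hessian. *NeurIPS*, 2020.

[18] F. Parraud. A Haagerup inequality through the use of orthogonal polynomials. arXiv:2510.16667.

[19] R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 1970.

[20] J. Ramírez, B. Rider and B. Virág. Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.*, 2011.

[21] Ya. Sinai and A. Soshnikov. A refinement of Wigner's semicircle law in a neighborhood of the spectrum edge for random symmetric matrices. *Funct. Anal. Appl.*, 1998.

[22] A. Soshnikov. Universality at the edge of the spectrum in Wigner random matrices. *Comm. Math. Phys.*, 1999.

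[23] E. Tewolde, B. H. Zhang, C. Oesterheld, T. Sandholm and V. Conitzer. Computing game symmetries and equilibria that respect them. arXiv:2501.08905.

[24] J. Treutlein, M. Dennis, C. Oesterheld and J. Foerster. A new formalism, method and open issues for zero-shot coordination. *ICML*, 2021.

[25] D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory, V. *Invent. Math.*, 1998.

[26] X. Zhu and D. Kunisky. Generalized noise sensitivity of eigenvectors: all eigenvectors, inhomogeneous variance profiles, and dependent resampling. arXiv:2602.15994.

[27] OpenAI. The low-temperature Sherrington–Kirkpatrick fluctuation scale. Preprint, 2026.

# Appendix

## A Related Work

Our game is a noisy, rotational version of the label-free coordination problem of Treutlein et al. [24], which formalizes the setting of Other-Play [13]. Tewolde et al. [23] study the computational cost of respecting a game's symmetries. Our bounds are information-theoretic. Dym et al. [8] show that many group actions admit no continuous canonicalization. Theorem 1 is a quantitative, average-case obstruction of a related kind.

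The closest results concern particular eigenvectors. Chatterjee [9] proved decorrelation of the top eigenvector beyond noise $n^{-1/3}$. Bordenave et al. [6] located the threshold under resampling, and Zhu and Kunisky [26] treated all eigenvectors. Mean overlaps at fixed correlation were computed by Bun et al. [7]. Our estimates for $V_n^{\rm RR}$ belong to this line of work and are included for completeness. The new part of Theorem 1 is the matching bound for all rules. Its form follows Borell's theorem [4], Majority Is Stablest [15], and bounds on common randomness [3].

Theorem 2 is modeled on Haagerup's inequality [12] and its semicircular versions [2, 5, 18]. Those concern free operators, corresponding to $n=\infty$. We need degrees that grow as a power of $n$, tensors of higher order, and coefficients that depend on the sample. The ladder is inspired by the commutators with right annihilation operators in Voiculescu's dual systems [25]. Lemma 1 is an analytic form of the Jucys–Murphy identity for the Brauer algebra [16]. Diagram expansions of equivariant polynomials are developed by Kunisky et al. [14].

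Corollary 4 uses Chatterjee's route from chaos to superconcentration [9]. The proofs of chaos in [10, 11] rely on the Parisi formula. The recent result [27] concerns the Ising model, which is not rotation invariant and is not covered here.

## B Theoretical Results

### B.1 Contracting one index nearly preserves the norm

We use the setting of Theorem 2. A *slot* $s$ is a choice of a tensor $T^{(\alpha)}$ and one of its $p_\alpha$ index positions. Let $T_{s,iJ}$ be the entry with $i$ in that position and the multi-index $J$ in the others, and let $\partial_{s,iJ}$ be the corresponding derivative.

Let $\nabla F$ be the array of all $\partial_{s,iJ}F$. It lists each derivative in $T^{(\alpha)}$ exactly $p_\alpha$ times. If $F^{[j]}$ denotes the Hermite component of weight $j$, then
$$\|\nabla F\|^2=\sum_jj\,\|F^{[j]}\|^2.\tag{7}$$
Projections by weight or by degree preserve equivariance, because $O(n)$ acts orthogonally on each tensor.

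Call the indices of a tensor-valued function $F$ its *legs*. Choose one *active* leg, and write $F_i$ for the slice where that leg equals $i$. A *move* is one of the following operations.

- **Divergence in a slot $s$.** Form $n^{-1/2}\sum_i\partial_{s,iJ}F_i$. The indices $J$ become $p_\alpha-1$ new legs.
- **Trace with another leg.** Contract that leg with the active one and multiply by $n^{-1/2}$.

Moves preserve equivariance. On a polynomial, each move lowers the sum of the weight and the number of legs by at least two. Write $C_\mu F$ for the result of move $\mu$.

**Lemma 1.** *If $F$ is equivariant with $\ell\ge1$ legs and $\|F\|,\|\nabla F\|<\infty$, then*
$$\Big|\sum_\mu\|C_\mu F\|^2-\|F\|^2\Big|\le\frac{\ell\|F\|^2+\|\nabla F\|^2}{n}.$$

*Proof.* By Hermite truncation we may assume that $F$ is a polynomial. The Gaussian adjoint of $\partial_{s,iJ}$ is $\partial^*_{s,iJ}=T_{s,iJ}-\partial_{s,iJ}$. Put $\mathcal E_{ij}=\sum_{s,J}\partial^*_{s,iJ}\partial_{s,jJ}$. Then
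$$\mathcal E_{ij}-\mathcal E_{ji}=\sum_{s,J}\big(T_{s,iJ}\partial_{s,jJ}-T_{s,jJ}\partial_{s,iJ}\big)$$
is the derivative along the rotation generated by $\Omega=e_je_i^\top-e_ie_j^\top$. By equivariance, $(\mathcal E_{ij}-\mathcal E_{ji})F$ is the sum, over the legs of $F$, of $\Omega$ applied to that leg.

Set the active index to $j$ and sum over $j$. The active leg contributes $(n-1)F_i$. Another leg $r$, with index $k$, contributes $F_{ki}-\delta_{ik}\sum_jF_{jj}$, where only these two legs are displayed. Pair with $F_i$, sum over $i$, and take expectations:
$$\sum_{i,j}\mathbb E\langle F_i,(\mathcal E_{ij}-\mathcal E_{ji})F_j\rangle=(n-1)\|F\|^2+\sum_r\mathbb E\langle F,\mathrm{sw}_rF\rangle-n\!\sum_{\mu\text{ trace}}\!\|C_\mu F\|^2.$$
Here $\mathrm{sw}_r$ swaps the active leg with leg $r$. Integrating by parts, the left side equals
$$n\!\sum_{\mu\text{ divergence}}\!\|C_\mu F\|^2-\Xi,\qquad\Xi=\sum_{s,J,i,j}\mathbb E\langle\partial_{s,jJ}F_i,\partial_{s,iJ}F_j\rangle.$$
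Therefore
$$n\sum_\mu\|C_\mu F\|^2=(n-1)\|F\|^2+\sum_r\mathbb E\langle F,\mathrm{sw}_rF\rangle+\Xi.$$
By Cauchy–Schwarz, $|\Xi|\le\|\nabla F\|^2$, and each of the $\ell-1$ swap terms is at most $\|F\|^2$ in absolute value. ∎

### B.2 The ladder

**Lemma 2.** *Let $a$ be a smooth equivariant matrix function with $|a|\le1$ and $|\nabla a|\le\Lambda$ everywhere. Let $b$ be an equivariant matrix polynomial of weight at most $D$, and put $d=D+2$. Then*
$$\|ab\|\le\frac{2d(\Lambda+\sqrt d)}{\sqrt n}\,\|b\|.$$

*Proof.* If $d^2>n$, this follows from $|ab|\le|b|$. Assume $d^2\le n$.

Call the row index of $b$ the *anchor*. For a tensor function $F$ with an anchor and at least one other leg, make the first other leg active. Let $RF$ be the family of results of all moves except the trace with the anchor. Apply $R$ to families member by member, and let squared norms add over members.

Since every $p_\alpha$ is even, the number of legs stays even. The anchor is never removed. So every member of $R^tb$ has a leg besides the anchor, and $R$ can be iterated.

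In each nonzero member of $R^tb$, the weight plus the number of legs is at most $d-2t$. Thus $R^tb=0$ for $t>d/2-1$. For the remaining $t$, Lemma 1 and (7) give
$$\|R^tb\|\le(1+d/n)^{t/2}\|b\|\le e^{1/4}\|b\|.\tag{8}$$

Let $F=R^tb$, and let $aF$ denote multiplication by $a$ at the anchor. We need three estimates.

1. The trace move that contracts the active leg of $aF$ with the anchor sums over both indices of $a$. By Cauchy–Schwarz its result has norm at most $|F|/\sqrt n$.
2. The product rule and (7) give $\|\nabla(aF)\|\le(\Lambda+\sqrt d)\|F\|$.
3. Only divergences contribute to $R(aF)-aRF$. Its entries are $n^{-1/2}\sum_{i,k}(\partial_{s,iJ}a_{hk})F_{kiI}$, where $k$ is the anchor, $i$ is active, and $I$ lists the other legs. Cauchy–Schwarz in $(i,k)$ gives $|R(aF)-aRF|\le\Lambda|F|/\sqrt n$.

Apply Lemma 1 to the members of $aF$, sum, and take square roots. The three estimates give
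$$\|aR^tb\|\le\|aR^{t+1}b\|+\frac{2\Lambda+3\sqrt d}{\sqrt n}\,\|R^tb\|.$$
Sum over the at most $d/2$ values of $t$ with $R^tb\ne0$, and use (8). Since $\frac32e^{1/4}<2$, the lemma follows. ∎

### B.3 Proof of Theorem 2

Normalize so that $\mathbb E|Z|_*^2=1$, and define
$$\kappa=\sup_{D\ge0}\frac{n\|\Pi_DZ\|^2}{(D+2)^3}.$$
This is finite because $\|Z\|\le1$. We prove that $\kappa\le C\sqrt\kappa$. Fix $D$, put $d=D+2$ and $b=\Pi_DZ$, and assume $b\ne0$.

*Step 1: a slowly varying multiplier.* Let
$$\Psi=\big((2d)^{-k/2}\nabla^kb\big)_{k\ge0},\qquad w=|\Psi|,\qquad a=b^\top/w.$$
The function $w$ is rotation invariant. It is positive everywhere, because some derivative of $b$ is a nonzero constant. By (7), $\|\nabla^kb\|^2\le d^k\|b\|^2$, so $\|w\|^2\le2\|b\|^2$.

The definition of $\Psi$ gives $|\nabla\Psi|\le\sqrt{2d}\,w$. Hence the unit vector $\Psi/w$ has gradient at most $\sqrt{2d}$. Since $a^\top$ is one block of this vector, $|a|\le1$ and $|\nabla a|\le\sqrt{2d}$.

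*Step 2: applying the ladder.* Let $Y=\sum_je^{-j/d}Z^{[j]}$. Equivalently, $Y(T)=\mathbb E[Z(T')\mid T]$, where $T'^{(\alpha)}$ has correlation $e^{-p_\alpha/d}$ with $T^{(\alpha)}$. By Jensen's inequality, $\mathbb E|Y|_*^2\le1$.

Write $Y=\sum_{m\ge1}Y^{(m)}$, where $Y^{(m)}$ collects the weights in $[(m-1)d,md)$. By the definition of $\kappa$,
$$\|Y^{(m)}\|\le e^{1-m}\sqrt{\kappa(2md)^3/n}.$$
Lemma 2 gives $\|aY^{(m)}\|\le4(2md)^{3/2}n^{-1/2}\|Y^{(m)}\|$. Summing over $m$,
$$\|aY\|\le C\sqrt\kappa\,d^3/n.\tag{9}$$

*Step 3: using the nuclear norm.* Fix a real $r>0$. Split $Y=Y'+Y''$ pointwise, where $Y'$ keeps the $\lfloor r\rfloor$ largest singular values. Then $aY'$ has rank at most $r$, and $|aY'|\le|aY|$. Every singular value of $Y''$ is at most $|Y|_*/r$, so $|Y''|\le|Y|_*/\sqrt r$. Therefore
$$\operatorname{tr}(aY)\le\sqrt r\,|aY|+|Y|_*/\sqrt r.$$
It follows that
$$e^{-1}\|b\|^2\le\mathbb E\langle b,Y\rangle=\mathbb E[w\operatorname{tr}(aY)]\le\sqrt2\,\|b\|\big(\sqrt r\,\|aY\|+1/\sqrt r\big).$$
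Optimizing over $r$ and using (9),
$$\|b\|^2\le8e^2\|aY\|\le C\sqrt\kappa\,d^3/n.$$
Taking the supremum over $D$ gives $\kappa\le C\sqrt\kappa$, which proves (4).

For (5), let $Q$ be the projection onto the top eigenspace of $M^\top M$, and take $Z=MQ/\operatorname{tr}Q$. This function is equivariant, with $|Z|_*=|M|_{\rm op}$ and $\langle Z,M\rangle=|M|_{\rm op}^2$. Thus $\mathbb E|M|_{\rm op}^2\le\|\Pi_DZ\|\,\|M\|$, and (4) gives (5). ∎

### B.4 The sharp upper bound

Here the list of tensors is that of (1), with $p$ fixed, and $n\to\infty$. Put $s_K=\sum_{k=0}^K(k+1)^2$. We show that every sequence of selections satisfies
$$\limsup_n\,n\|P_{\le K}\|^2\le s_K\qquad\text{for each fixed }K.\tag{10}$$
Then (2), (3) and dominated convergence, justified by (6), give
$$\limsup_n\,nV_n(\rho)\le\sum_{k\ge0}(k+1)^2\rho^k=\frac{1+\rho}{(1-\rho)^3}.$$

**Diagrams.** A *diagram* $G$ consists of vertices, two terminals labeled $0$ and $1$, and a perfect matching of all their slots that makes the graph connected. A vertex has a type $\alpha$ and $p_\alpha$ ordered slots. A terminal has one slot. Diagrams are taken up to isomorphism. Let $v(G)$ and $e(G)$ count vertices and edges, where terminals are not counted as vertices.

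Assign an index in $\{1,\dots,n\}$ to each edge. Each vertex $u$ then specifies a tensor entry, and hence a derivative $\partial_u$. Let $i_0,i_1$ be the indices at the terminals. For a matrix function $b$, define
$$(R_Gb)_{hk}=n^{-(e(G)-1)/2}\sum_{\text{indices with }i_0=k}\Big(\prod_u\partial_u\Big)b_{h,i_1},\qquad c_G(b)=\operatorname{tr}R_Gb.$$
For the diagram without vertices, $R_G$ is the identity. Joining the edge at terminal $1$ of $G$ to the edge at terminal $0$ of $H$ gives a diagram $GH$, and $R_{GH}=R_GR_H$.

All vertices have even degree, so every bridge separates the two terminals. A *block* is a diagram with at least one vertex whose only bridges are its terminal edges. Every diagram is uniquely a product of blocks. A product of $k$ blocks has $k+1$ bridges.

We will use the following consequence of Cauchy–Schwarz. Suppose two tensors $X,Y$ are contracted, and $t$ of the summed indices occur twice within the same factor, while the others join the two factors. Then
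$$|\text{result}|\le n^{t/2}|X||Y|.\tag{11}$$
In particular, $|R_Gb|\le|\nabla^{v(G)}b|$.

**Lemma 3.** *Every equivariant matrix polynomial $M$ of weight at most $D$ satisfies*
$$\frac1n\sum_G\|c_G(M)\|^2=\big(1+O_D(1/n)\big)\|M\|^2.$$

*Proof.* Apply Lemma 1 repeatedly, now allowing all moves and always making the first leg active. Stop on each branch when no legs remain. Nonzero branches have at most $D/2+1$ moves. Each round changes the total squared norm by a factor $1+O_D(1/n)$.

Each move draws one edge, and a divergence also draws a new vertex. The original legs of $M$ serve as terminals. Every component of the final graph contains a terminal. By parity it contains both, so the graph is a diagram $G$. The scalar on that branch is $n^{-1/2}c_G(M)$.

Conversely, each diagram comes from exactly one branch, since the edge at the active leg determines the next move. ∎

Call a sequence of equivariant functions *tame* if the functions, and their gradients of each fixed order, are bounded uniformly in $T$ and $n$. Products and the maps $R_G$ preserve tameness.

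Fix $K$. Let $\mathcal B$ be the finite set of blocks with at most $K$ vertices, and put $\mathbf Rb=(R_Bb)_{B\in\mathcal B}$.

**Lemma 4.** *If $b$ is tame, then $(|\mathbf Rb|^2-|b|^2)_+\to0$ in probability.*

*Proof.* We first show that
$$\|\mathbf Rb\|^2\le\|b\|^2+o(1).\tag{12}$$
Let $b'=\Pi_Db$ with $D$ fixed. The products $GB$ are distinct for distinct pairs $(G,B)$. Applying Lemma 3 to each $R_Bb'$ and then to $b'$ gives
$$\|\mathbf Rb'\|^2=\frac{1+o(1)}n\sum_{G,B}\|c_{GB}(b')\|^2\le(1+o(1))\|b'\|^2.$$
If $B$ has $v$ vertices and $D>pv$, then (7) gives
$$\|R_B(b-b')\|^2\le\|\nabla^v(b-b')\|^2\le\frac{\|\nabla^{v+1}b\|^2}{D-pv}.$$
This tends to zero as $D\to\infty$, uniformly in $n$, which proves (12).

Next let $f=|\mathbf Rb|^2-|b|^2$ and $\varphi=\chi(f)$. Here $\chi$ is smooth, zero on $(-\infty,0]$, and strictly increasing on $[0,\infty)$. Both $\varphi$ and $\varphi b$ are tame.

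Expand $R_B(\varphi b)$ by the product rule. Consider a term in which a nonempty set of vertices differentiates $\varphi$. By connectedness and parity, at least two edges leave this set. At most one of them is the unsummed edge at terminal $0$. So at least one summed index joins the two factors, and (11) bounds the term by $O(n^{-1/2})$.

Thus $\mathbf R(\varphi b)=\varphi\,\mathbf Rb+O(n^{-1/2})$ uniformly. Applying (12) to $\varphi b$ gives $\mathbb E[\chi(f)^2f]\le o(1)$, and the lemma follows. ∎

**Lemma 5.** *If $A$ is a tame matrix function with $|A|\le1$, then $n\|(A^\top A)_{\le K}\|^2\le s_K+o(1)$.*

*Proof.* Expand $c_G(A^\top A)$ by the product rule. Each term splits the vertices between the two factors, with terminal $0$ on the first side and terminal $1$ on the second. The number of edges across this cut is odd.

If at least three edges cross, (11) bounds the term by $O(1/n)$. If one edge crosses, it is a bridge and gives a factorization $G=G_1G_2$. The term is then $\langle R_{\bar G_1}A,R_{G_2}A\rangle$, where the bar swaps the terminals.

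Let $\mathcal B^k$ be the set of products of $k$ blocks from $\mathcal B$. The bar preserves this set. Summing over the $k+1$ bridges and using Cauchy–Schwarz, we get pointwise
$$\Big(\sum_{G\in\mathcal B^k}c_G(A^\top A)^2\Big)^{1/2}\le\sum_{j=0}^k|\mathbf R^jA|\,|\mathbf R^{k-j}A|+O(1/n).$$
Each $|\mathbf R^jA|$ is uniformly bounded. By Lemma 4 and induction on $j$, it is at most $1+o(1)$ in probability. Hence
$$\sum_{G\in\mathcal B^k}\|c_G(A^\top A)\|^2\le(k+1)^2+o(1).$$

Now apply Lemma 3 to $M=(A^\top A)_{\le K}$. If $v(G)>K$, then $c_G(M)=0$. Otherwise $G\in\mathcal B^k$ for some $k\le K$, and $c_G(M)$ is the projection of $c_G(A^\top A)$ onto degree at most $K-v(G)$. Summing over $k$ proves the lemma. ∎

*Proof of (10).* Let $U_t$ be the Ornstein–Uhlenbeck operator, which multiplies the component of degree $k$ by $e^{-tk}$. Fix $\delta,\eta>0$ and set
$$Q=U_\delta P,\qquad A=U_\eta\sqrt Q.$$
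The function $Q$ is a selection, so $|\sqrt Q|=1$ and $|A|\le1$. The derivatives of $A$ at $T$ are fixed multiples of the Hermite coefficients of the map
$$W\mapsto\sqrt Q\big(e^{-\eta}T+\sqrt{1-e^{-2\eta}}\,W\big).$$
Bessel's inequality therefore shows that $A$ is tame.

The Powers–Størmer inequality [19] states that $|\sqrt Q-\sqrt{Q'}|^2\le|Q-Q'|_*$ for positive semidefinite matrices. Let $T'$ have correlation $e^{-\eta}$ with $T$. Using Jensen's inequality, this inequality, the bound $|\cdot|_*\le\sqrt n\,|\cdot|$, and (6), we obtain
$$\|A-\sqrt Q\|^2\le\mathbb E|Q(T)-Q(T')|_*\le\Big(2n\sum_k(1-e^{-\eta k})e^{-2\delta k}\|P_k\|^2\Big)^{1/2}\le C_{p,\delta}\sqrt\eta.$$
Since $|A^\top A-Q|_*\le2|A-\sqrt Q|$, Theorem 2 gives
$$n\|(A^\top A-Q)_{\le K}\|^2\le C_{p,\delta,K}\sqrt\eta.$$
Apply Lemma 5 and let $\eta\to0$. This gives $\limsup_nn\|Q_{\le K}\|^2\le s_K$. Finally $\|P_{\le K}\|\le e^{\delta K}\|Q_{\le K}\|$, and $\delta$ is arbitrary. ∎

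### B.5 The value of the first ridge

The matrix $X=-(T^{(2)}+T^{(2)\top})/\sqrt{2n}$ is a GOE matrix with limiting spectrum $[-2,2]$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. The first ridge is its top eigenvector $x$, and $V_n^{\rm RR}=S_\rho(P)$ for $P=xx^\top$. For any nonzero polynomial $f$ of degree at most $K$, Cauchy–Schwarz gives
$$\|P_{\le K}\|^2\ge\frac{(\mathbb Ef(\lambda_1))^2}{\mathbb E\operatorname{tr}f(X)^2}.\tag{13}$$
Let $u_k$ be the Chebyshev polynomials defined by $u_k(2\cos t)=\sin((k+1)t)/\sin t$. They are orthonormal for the semicircle law, and $u_k(2)=k+1$.

*Lower bound in Theorem 1(b).* Take $f=\sum_{k\le K}(k+1)u_k$. Wigner's theorem gives $n^{-1}\mathbb E\operatorname{tr}f(X)^2\to s_K$. Since $\lambda_1\to2$ in every $L^r$, also $\mathbb Ef(\lambda_1)\to s_K$. Thus $\liminf_nn\|P_{\le K}\|^2\ge s_K$. Fatou's lemma in (2), together with Appendix B.4, proves (b).

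For the other parts we use two standard facts.

- **Moments** [21, 22]. There is $c_0\in(0,1]$ such that $\mathbb E\operatorname{tr}(X/2)^{2j}\le Cnj^{-3/2}$ for $1\le j\le c_0n^{2/3}$.
- **Edge limit** [20]. The pair $n^{2/3}(\lambda_1-2,\lambda_2-2)$ converges in law. In the limit its coordinates are almost surely distinct, and the first is positive with positive probability.

The second fact implies $\inf_n\mathbb P(\lambda_1\ge2)>0$. The first, with $j=\lfloor c_0/y\rfloor$, implies
$$\mathbb E\,\#\{i:|\lambda_i|\ge2-y\}\le Cny^{3/2}\qquad\text{for }y\ge n^{-2/3}.\tag{14}$$
(For $y>c_0$ this bound is trivial.)

*Lower bound in Theorem 1(a).* Let $k\ge1$ satisfy $2k^2\le c_0n^{2/3}$, and take $f=(u_k/(k+1))^2\ge0$. If $|z|=2-y\le2$, then $f(z)\le\min\{1,2/(k^2y)\}$. If $|z|\ge2$, then $1\le f(z)\le(z/2)^{2k^2}$, because
$$\frac{u_k(2\cosh t)}{k+1}\le\cosh(kt)\le(\cosh t)^{k^2}.$$
Sum (14) over dyadic $y\ge k^{-2}$, and use the moment bound with $j=2k^2$ for the eigenvalues outside $[-2,2]$. This gives $\mathbb E\operatorname{tr}f(X)^2\le Cn/k^3$. Also $\mathbb Ef(\lambda_1)\ge c$, so (13) gives $\|P_{\le2k}\|^2\ge ck^3/n$.

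Together with $\|P_0\|^2=1/n$ and monotonicity in $K$, this yields
$$\|P_{\le K}\|^2\ge c\min\{1,(K+1)^3/n\}\qquad\text{for all }K\text{ and }n.$$
Now use $S_\rho(P)\ge\rho^K\|P_{\le K}\|^2$ with $K=\lfloor1/(2(1-\rho))\rfloor$, for which $\rho^K\ge1/2$.

*Proof of Theorem 1(c).* Let $X'$ be an independent copy of $X$. Put $X(t)=X\cos t+X'\sin t$ for $0\le t\le\tau$, where $\tau=\arccos\rho=o(n^{-1/6})$. At each time, $X(t)$ and $\dot X(t)$ are independent GOE matrices.

The derivatives of $\lambda_1(t)$ and $\lambda_2(t)$ are therefore Gaussian with variance $2/n$. The expected total variation of each eigenvalue is $O(\tau n^{-1/2})=o(n^{-2/3})$. By the edge limit, the whole path lies in
$$\mathcal A_\delta=\{\lambda_1\ge2-\delta^{-1}n^{-2/3},\ \ \lambda_1-\lambda_2\ge\delta n^{-2/3}\}$$
with probability tending to one as $n\to\infty$ and then $\delta\to0$.

First-order perturbation theory and a dyadic sum of (14) give, at each time,
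$$\mathbb E\big[|\dot x(t)|^2\mathbf 1_{\mathcal A_\delta}\big]=\frac1n\,\mathbb E\Big[\mathbf 1_{\mathcal A_\delta}\sum_{j\ge2}(\lambda_1-\lambda_j)^{-2}\Big]\le C_\delta n^{1/3}.$$
So the expected distance traveled by $x(t)$ while $X(t)\in\mathcal A_\delta$ is $O_\delta(\tau n^{1/6})=o(1)$. Hence $\langle x(0),x(\tau)\rangle^2\to1$ in probability. ∎

### B.6 Proof of Theorem 3

By Schur's lemma, a central element acts on each $E_\tau$ as $\pm I$.

*Nontrivial action.* Suppose a central element $z$ acts as $-I$ on $E_\sigma$. Split $\Theta=\Theta_+\oplus\Theta_-$ into its eigenspaces. Let $O(n)$ rotate all copies of $\mathbb R^n$ in $\Theta_-$ simultaneously, and fix $\Theta_+$. This is a subgroup of the scrambling group, so the agents' selections are equivariant under it.

The tensors that define the loss split into independent standard Gaussian blocks. Each block is a tensor on $\mathbb R^n$ whose order is its number of indices in $\Theta_-$. Averaging over $z$ deletes the blocks of odd order.

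Condition on both agents' blocks of order zero, which are independent of the rest. What remains is a finite list of tensors of even orders between $2$ and $p$. Since the constant in Theorem 2 does not depend on the list, (2), (3) and (6) give the bound.

*Trivial action.* Write the component of $\theta$ in sector $\tau$ as a $(\dim E_\tau)\times n$ matrix $\theta_\tau$. Put
$$\Gamma(\theta)=(\theta_\tau\theta_\tau^\top)_\tau\in W=\bigoplus_\tau\operatorname{Sym}^2E_\tau.$$
An element of $\Phi$ fixes $W$ pointwise exactly when it acts as $\pm I$ on every $E_\tau$, that is, when it is central. So $\Phi$ modulo its center acts faithfully on $W$, and has a free orbit there.

Polynomials interpolate arbitrary functions on this orbit, so they contain every irreducible representation of the quotient. Hence there is a nonzero homogeneous $\Phi$-equivariant polynomial map $\psi:W\to E_\sigma$. Multiplying by the total trace if necessary, we may assume that its degree $r$ is positive. Set $p_0=2r+1$.

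For $i=1,\dots,n$, consider the polynomials
$$\theta\mapsto\langle\psi(\Gamma(\theta)),\theta_\sigma e_i\rangle.$$
They are $\Phi$-invariant and homogeneous of degree $p_0$. For $n\ge\max_\tau\dim E_\tau$ they are nonzero, because the image of $\Gamma$ has nonempty interior and $\theta_\sigma$ generically has full row rank. Under scrambling they transform as the coordinates of a vector in sector $\sigma$. By Schur's lemma, their symmetric coefficient tensors are orthogonal and have equal norms.

Each agent pairs these $n$ tensors with the coefficient tensor of degree $p_0$ of its own loss, and normalizes the resulting vector. In the original coordinates, and before normalization, the two vectors have independent Gaussian entries with cross-correlation $\rho$. By the law of large numbers the payoff tends to $\rho^2$. ∎

### B.7 Proof of Corollary 4

Let $\beta<\infty$. Let $T_t$ be a copy of $T$ in which the tensor of order $q$ has correlation $e^{-qt}$ with the original. Write $\nabla_q$ for the ordinary gradient in $T^{(q)}$. The Hermite expansion gives
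$$\operatorname{Var}F_\beta=\int_0^\infty\sum_qq\,e^{-qt}\,\mathbb E\langle\nabla_qF_\beta(T),\nabla_qF_\beta(T_t)\rangle\,dt.$$
Indeed, the component of weight $j\ge1$ contributes $je^{-jt}\|F_\beta^{[j]}\|^2$ to the integrand.

Let $\theta$ and $\theta'$ be conditionally independent Gibbs samples for $T$ and $T_t$. The expectation above equals $n\gamma_q^2\,\mathbb E\langle\theta,\theta'\rangle^q$, which is at most $n\gamma_q^2\,\mathbb E\langle\theta,\theta'\rangle^2$.

The Gibbs average $P$ of $\theta\theta^\top$ is a selection. By Theorem 2,
$$\mathbb E\langle\theta,\theta'\rangle^2=(1-e^{-t})\sum_{D\ge0}e^{-Dt}\|\Pi_DP\|^2\le\min\Big\{1,\frac{C}{n(1-e^{-t})^3}\Big\}.$$
The integral of this bound against $e^{-2t}\,dt$ is at most $Cn^{-1/3}$. This proves the claim for finite $\beta$.

Finally, $F_\beta\to F_\infty$ as $\beta\to\infty$, and $|F_\beta|\le\sqrt n\max_{|\theta|=1}|\mathcal L(\theta)|$. Dominated convergence gives the case $\beta=\infty$. ∎
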